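# How Orthogonal Must Positional Encodings Be? A Sharp Threshold for Attention Collapse in Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wen, Chi and Liang showed that a one-layer vision transformer trained as a masked autoencoder (MAE) learns both global and local features, however imbalanced they are. They measure the imbalance by an *information gap* $\Delta$, and they assume that the $P$ positional encodings are exactly orthogonal. We determine how far this assumption can be relaxed. Let $\mu$ be the largest absolute inner product between two encodings. Up to logarithmic factors, the guarantee survives **precisely when $\mu\le P^{-\min\{1,\,1+\Delta\}}$**. Below this threshold, gradient descent succeeds in polynomial time on every instance. Polynomially above it, some instances need $\exp(P^{\Omega(1)})$ steps. When the global area fills most of the image, inner products of order $1/P$ make **every patch attend to the global area forever**, which is the pattern associated with contrastive learning. In all our examples, the loss landscape is that of the orthogonal model up to a nearly isometric change of coordinates.

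## 1 Introduction

The two main families of self-supervised vision models attend differently. Under masked reconstruction [2], different query patches look at different regions. Under contrastive learning (CL), they tend to look at the same dominant region [3].

Huang, Wen, Chi and Liang [1] gave an account of this contrast for a one-layer softmax vision transformer (ViT). Their images consist of one large global area and many small local areas. They show that gradient descent (GD) on the MAE loss teaches each patch to attend to its own area. The information gap $\Delta$ decides whether training has one phase or two, but it does not affect the outcome.

Their analysis uses exactly orthogonal positional encodings, so each query position is trained independently of the others. With any other encodings, each position inherits part of the gradient of every other position. This leads to two questions.

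> **Research questions.** How much correlation between positional encodings can the MAE guarantee tolerate? Is MAE still indifferent to feature imbalance once such correlation is present?

**Contributions.** We keep the data model, architecture, loss and algorithm of [1], and change only the Gram matrix of the encodings. Put $\Gamma=P^{\min\{1,1+\Delta\}}$.

1. **Tolerance.** If $\mu\le 1/(\Gamma\,\mathrm{polylog}\,P)$, GD learns every area in polynomial time, for all encodings and all data in the model (Theorem 4.1).
2. **A matching lower bound.** If $\mu\Gamma$ lies between a multiple of $\log P$ and a small power of $P$, GD can need $\exp(\Omega(\mu\Gamma))$ steps (Theorem 4.2). So the information gap determines the tolerance.
3. **Permanent collapse.** If the global area is dominant, there are encodings with $\mu=O(1/P)$ for which the attention of every masked patch converges to the global area, on every image and every mask (Theorem 4.4).

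**Notation.** Throughout, $P$ is sufficiently large. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide constants that depend only on the fixed parameters of the model. They never hide logarithms. The constants $c,C>0$ may change from line to line.

## 2 Problem Setup

### 2.1 Data distribution

**Definition 2.1 (Data, following [1]).** An image has $P$ patches, indexed by $\mathcal P$. Its cluster $k$ is uniform on $[K]$, where $K\le\mathrm{polylog}\,P$. Cluster $k$ partitions $\mathcal P$ into areas $\mathcal P_{k,j}$, and
$$X_q=z_jv_{k,j}\qquad\text{for }q\in\mathcal P_{k,j}.$$
The features $v_{k,j}$ are orthonormal. The amplitudes $z_j$ lie in $[L,U]$, for constants $0<L\le U$, and their joint law is arbitrary. The *global* area $\mathcal P_{k,1}$ has $\Theta(C_g)$ patches and each *local* area has $\Theta(C_s)$, where
$$C_g=P^{\kappa_c},\qquad C_s=P^{\kappa_s},\qquad 0<\kappa_s\le\tfrac12<\kappa_c\le1 .$$

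The information gap is $\Delta=(1-\kappa_s)-2(1-\kappa_c)$. We write $\rho=C_g/P$ and $N=P/C_s$. Then $\rho N\gg1$ and
$$P^\Delta=\rho^2N,\qquad \Gamma=P\min\{1,\rho^2N\}\ge C_g .$$

### 2.2 Masked reconstruction with transformers

**Assumption 2.2 (Positional encodings).** The encodings $e_p$ are fixed unit vectors orthogonal to all features. Their Gram matrix is $H_{pq}=\langle e_p,e_q\rangle$, and their *coherence* is $\mu=\max_{p\ne q}|H_{pq}|$.

The setting of [1] is $\mu=0$. Every positive definite $H$ with unit diagonal can be realized in the same ambient dimension.

A uniformly random set $\mathcal M$ of $\gamma P$ patches is masked, independently of the image, where $\gamma\in(0,1)$ is a constant. The visible set is $\mathcal U=\mathcal P\setminus\mathcal M$. With $\widetilde X_q=\mathbf 1\{q\in\mathcal U\}X_q+e_q$, the model and the loss are
$$s_{p\to q}=\frac{\exp(\widetilde X_p^\top Q\widetilde X_q)}{\sum_{q'}\exp(\widetilde X_p^\top Q\widetilde X_{q'})},\qquad F_p=\sum_{q\in\mathcal U}s_{p\to q}X_q,$$
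$$\mathcal L_p(Q)=\tfrac12\,\mathbb E\big[\mathbf 1\{p\in\mathcal M\}\|F_p-X_p\|^2\big].$$

**Training algorithm.** GD starts at $Q^{(0)}=0$ and minimizes $\sum_p\mathcal L_p$ with step size $\eta\le\eta_0$, where $\eta_0$ is a small constant. We put $h=\eta/K$.

## 3 Warmup: How Gradients Leak Between Positions

We use the feature-position and position-position correlations of [1]:
$$\Phi_{p,k,j}=e_p^\top Qv_{k,j},\qquad \Upsilon_{pq}=e_p^\top Qe_q .$$

Fix an image of cluster $k$ and a masked query $p\in\mathcal P_{k,n}$. The logit of a key $q\in\mathcal P_{k,j}$ is $\Upsilon_{pq}+\mathbf 1\{q\in\mathcal U\}z_j\Phi_{p,k,j}$. Write $s_q=s_{p\to q}$, and let $A_j$ be the total attention on the visible part of $\mathcal P_{k,j}$. The loss on this sample is
$$f=\tfrac12\Big(z_n^2(1-A_n)^2+\sum_{j\ne n}z_j^2A_j^2\Big).$$

Put $J_n=z_n^2(1-A_n)$, $J_j=-z_j^2A_j$ for $j\ne n$, and $\bar J=\sum_jA_jJ_j$. Let $J(q)=J_j$ if $q$ is a visible key of area $j$, and $J(q)=0$ if $q$ is masked. The derivatives of $-f$ with respect to $\Upsilon_{pq}$ and $\Phi_{p,k,j}$ are
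$$\hat\beta_q=s_q\big(J(q)-\bar J\big),\qquad \hat\alpha_j=z_j\sum_{q\in\mathcal U\cap\mathcal P_{k,j}}\hat\beta_q=z_jA_j(J_j-\bar J).\tag{3.1}$$
Define $\alpha_{p,k,j}=\mathbb E[\mathbf 1\{p\in\mathcal M\}\hat\alpha_j\mid k]$, and define $\beta_{p,k,q}$ in the same way.

**Lemma 3.1 (Dynamics of the correlations).** With $W^{(t)}_{pq}=h\sum_{s<t}\sum_k\beta^{(s)}_{p,k,q}$,
$$\Phi^{(t)}_{p,k,j}=h\sum_{s<t}\sum_{p'}H_{pp'}\alpha^{(s)}_{p',k,j},\qquad \Upsilon^{(t)}=HW^{(t)}H .$$

*Proof.* The negative gradient is $\frac1K\sum_{k,p}e_p\big(\sum_j\alpha_{p,k,j}v_{k,j}+\sum_q\beta_{p,k,q}e_q\big)^\top$. Sum over steps and take inner products. ∎

**The landscape does not change.** The loss is a function of $(\Phi,\Upsilon)$ that does not involve $H$. If $H$ is invertible, every pair $(\Phi,\Upsilon)$ is attainable. Sending the target correlations $\Phi_{p,k,n}$ to $+\infty$ then brings every $\mathcal L_p$ below $e^{-cC_s}$. Our lower bounds therefore concern optimization alone.

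**The leak.** For a pair $(p,k)$, write $x=\Phi_{p,k,n}$ and $y=\Phi_{p,k,1}$. Define the query's *own* accumulated gradients by
$$\bar x^{(t)}=h\sum_{s<t}\alpha^{(s)}_{p,k,n},\qquad \bar y^{(t)}=h\sum_{s<t}\alpha^{(s)}_{p,k,1}.$$
For a global query ($n=1$), we have $x=y$ and $\bar x=\bar y$. Lemma 3.1 gives
$$y_{p,k}=\bar y_{p,k}+\theta_{p,k},\qquad \theta_{p,k}=\sum_{p'\ne p}H_{pp'}\,\bar y_{p',k}.\tag{3.2}$$
We call $\theta$ the *leak*.

Here is the heuristic reason that $\Gamma$ appears. A local query initially pushes its correlation with the global feature down at rate about $\rho^2$. It needs time about $N$ to find its own feature. Up to logarithms, it therefore accumulates $|\bar y|\approx\min\{1,\rho^2N\}$. About $P$ queries do this at once, so the leak can reach $\mu\Gamma$.

## 4 Statements of Main Results

For $\mu=0$ and $|\Delta|=\Omega(1)$, Theorem 4.1 of [1] brings each $\mathcal L_p$ within $\epsilon$ of its optimum in $\mathrm{poly}(P,1/\epsilon)/\eta$ steps, whenever $\log(1/\epsilon)\le\mathrm{polylog}\,P$. We now identify the coherences for which such a guarantee holds. Set
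$$\sigma=\tfrac14\min\{\kappa_s,\ \kappa_c-\tfrac12\}.$$

### 4.1 The information gap determines the tolerance

**Theorem 4.1 (Convergence below the threshold).** Let $\log P\le\ell\le P^\sigma$, and suppose $\mu\le c/(\Gamma\ell)$. For every data distribution in Definition 2.1 and every patch $p$,
$$\mathcal L_p(Q^{(t)})\le \frac{CKN\ell}{\eta t}\qquad\text{for all }1\le t\le e^\ell/\eta .$$

Taking $\ell=2\log(P/\epsilon)$ gives loss $\epsilon$ after $O(KN\ell/(\eta\epsilon))$ steps. Since $f\ge\frac{L^2}{2}(1-A_n)^2$, each patch then attends to its own area in mean square. We have not tried to optimize the number of steps.

**Theorem 4.2 (Stalling above the threshold).** Let $[L,U]=[1,2]$. There are constants $c,C,\sigma_0>0$ such that the following holds whenever $C\log P\le\Lambda\le P^{\sigma_0}$. Each instance below has $K=1$, satisfies $\|H-I\|_{\rm op}=o(1)$, and contains a distinguished local patch $p_*$.

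**(a)** If $\kappa_c<1$, there is an instance with $\mu=\Lambda/\Gamma$ such that
$$\mathcal L_{p_*}(Q^{(t)})\ge c/P\qquad\text{for all }t\le e^{c\Lambda}/\eta .$$

**(b)** For every $\kappa_c$, there is an instance with $\mu=\Lambda/C_g$ and all amplitudes equal to $1$ such that
$$\mathcal L_{p_*}(Q^{(t)})\ge c\qquad\text{for all }t\le e^{c\Lambda}/\eta .$$

When $\kappa_c=1$ we have $\Gamma=C_g$, so the two parts together cover all exponents.

**Corollary 4.3 (Sharp threshold).** Fix the step size and a constant $\nu>0$, and consider encodings with $\mu\le P^{-\nu}$.

- If $\nu>\min\{1,1+\Delta\}$, GD reaches any inverse-polynomial loss in polynomially many steps on every instance.
- If $\nu<\min\{1,1+\Delta\}$, some instance needs $\exp(P^{\Omega(1)})$ steps before all patch losses are below $c/P$.

*Proof.* Apply Theorem 4.1 with $\ell=O(\log P)$, and Theorem 4.2 with $\Lambda=\min\{P^{-\nu}\Gamma,P^{\sigma_0}\}$. ∎

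### 4.2 MAE can collapse to the global attention pattern

The preceding failures affect one patch for a long but finite time. If the global area is dominant, they can affect all local patches forever.

**Theorem 4.4 (Permanent collapse).** There are constants $\lambda,\delta_0,c,C>0$ with the following property. Take any data distribution in Definition 2.1 whose clusters have the same set $\mathcal G$ of global positions, with $\mathcal V=\mathcal P\setminus\mathcal G$ of size at most $\delta_0P$. For $p\ne q$, let
$$H_{pq}=\begin{cases}\lambda/|\mathcal G|&\text{if exactly one of }p,q\text{ lies in }\mathcal G,\\ 0&\text{otherwise.}\end{cases}$$
Then for every $t\ge0$, every image, every mask and every masked query,
$$1-A_1\le C\,(1+\eta t/K)^{-c}.$$
In particular, $\mathcal L_p(Q^{(t)})\to\frac\gamma2\,\mathbb E[z_n^2+z_1^2]$ for every $p\in\mathcal V$.

**Significance of the results.** In Theorem 4.4, each local patch ends up worse off than if it always predicted zero. The limiting attention pattern is the one that [1, Theorem 4.4] attributes to CL.

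The perturbation responsible is very small. We have $\mu=O(1/P)$ and $\|H-I\|_{\rm op}=\lambda\sqrt{|\mathcal V|/|\mathcal G|}$, so the condition number of $H$ tends to $1$ as the local fraction shrinks. For comparison, independent random unit vectors in $\mathbb R^d$ have inner products of order $d^{-1/2}$. Our encodings are more nearly orthogonal, pair by pair, whenever $d\ll P^2$.

## 5 Overview of the Proof Techniques

As in [1], we track attention correlations by induction. Appendix A shows that, below coherence roughly $1/C_g$, everything except $x$ and $y$ stays negligible, even if a query is far from its usual trajectory. The only substantial interaction is then the leak (3.2). Bounding it by $O(\mu\Gamma\ell)$ proves Theorem 4.1.

**Stalling.** Near the threshold in Theorem 4.2(a), the leak is slow, and the affected query has time to compensate. We let it learn its own feature first. It then answers the leak by raising $x$ and lowering $y$ by almost equal amounts. Thus $x+y$ absorbs the whole leak, while $x-y$ stays relatively small. This solves ordinary images. On a rare image whose global amplitude is doubled, the relevant logit gap is $2y-x$, which is large and has the wrong sign. The softmax is saturated there, so the error persists.

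**Permanent collapse.** Global queries keep sharpening their attention, so their correlation grows like $\log t$. Local queries inherit $\lambda$ times this growth. Their restoring gradient then decays like $t^{-c\lambda}$, which is summable for large $\lambda$.

## 6 Related Work

**Theory of masked pretraining.** The closest work is [1], from which we take the model and the two types of attention correlation. It builds on the spatial data model of Jelassi, Sander and Li [4]. Later studies of masked pretraining address other questions, such as mask resampling [5]. We know of no earlier result on the tolerance of MAE training to correlated positional encodings.

**Non-orthogonal embeddings.** Cabannes, Şimşek and Bietti [6] describe associative-memory training as a particle system coupled through the Gram matrix of the embeddings. Lemma 3.1 is the analogous identity here. They also show that frequent tokens can temporarily erase correlated rare ones. Their loss is convex, and the damage is transient when the embeddings are linearly independent. Wang, Wei, Hsu and Lee [7] prove convergence for sparse token selection with stochastic, nearly orthogonal positional encodings. Vural, Bietti, Soltanolkotabi and Wu [8] analyze three gradient steps with random embeddings on a recall task.

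**Softmax saturation.** Saturation is a known obstacle to optimization. Softmax policy gradient can take exponential time [9], and it can fail with linear features even when the rewards are realizable [10]. Attention can converge to tokens that are only locally optimal [11]. Dominant features can also starve others of gradient [12]. Our lower bounds use this general phenomenon. What is new is the matching threshold in terms of $\Delta$, and the collapse of MAE from zero initialization under vanishing coherence.

## 7 Conclusion

The guarantee of [1] extends to correlated positional encodings up to coherence $P^{-\min\{1,1+\Delta\}}$, and no further, apart from logarithmic factors. The indifference of MAE to imbalance in this model therefore depends on the geometry of the encodings as well as on the objective. Whitening linearly independent encodings restores the orthogonal model.

Two limitations remain. Our examples use designed encodings, so they do not show that random or sinusoidal encodings fail. Also, when $\kappa_c<1$ and $1/\Gamma\ll\mu\ll1/C_g$, we prove failure only at accuracy of order $1/P$, which is within the range covered by [1]. We leave open whether constant accuracy can fail in that interval.

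## References

[1] Y. Huang, Z. Wen, Y. Chi, Y. Liang. A theoretical analysis of self-supervised learning for vision transformers. arXiv:2403.02233.

[2] K. He, X. Chen, S. Xie, Y. Li, P. Dollár, R. Girshick. Masked autoencoders are scalable vision learners. CVPR 2022.

[3] N. Park, W. Kim, B. Heo, T. Kim, S. Yun. What do self-supervised vision transformers learn? arXiv:2305.00729.

[4] S. Jelassi, M. Sander, Y. Li. Vision transformers provably learn spatial structure. NeurIPS 2022.

[5] J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578.

[6] V. Cabannes, B. Şimşek, A. Bietti. Learning associative memories with gradient descent. arXiv:2402.18724.

[7] Z. Wang, S. Wei, D. Hsu, J. D. Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. arXiv:2406.06893.

[8] N. M. Vural, A. Bietti, M. Soltanolkotabi, D. Wu. Learning to recall with transformers beyond orthogonal embeddings. arXiv:2603.15923.

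[9] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

[10] J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. arXiv:2504.02130.

[11] D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. NeurIPS 2023.

[12] M. Pezeshki et al. Gradient starvation: a learning proclivity in neural networks. NeurIPS 2021.

---

## Appendix A. Preliminaries

We drop the indices $p,k$ when they are clear, and write $A=A_n$ and $u=1-A$.

### A.1 Gradient computations

For every $Q$, equation (3.1) gives
$$\hat\alpha_n=2z_nAf\asymp Au^2,\qquad \sum_q\hat\beta_q=0,\qquad |\hat\beta_q|\lesssim s_q .\tag{A.1}$$
In particular, $\bar x$ is nondecreasing, and $\bar x,\bar y$ move by $O(h)$ per step.

On the visible keys of any one area, $\hat\beta_q$ is proportional to $s_q$, so it has constant sign there. Together with (A.1), this gives
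$$\sum_q|\hat\beta_q|\lesssim1-A_j\qquad\text{for every }j.\tag{A.2}$$

### A.2 High-probability events and a barrier lemma

Call a mask *good* if at least a fraction $(1-\gamma)/2$ of every area is visible. By Hoeffding's inequality for sampling without replacement and a union bound, a mask is bad with probability at most $e^{-cC_s}$.

Appendices A–C only consider times with $\eta t\le\exp(P^\sigma)$. Since $\sigma<\kappa_s$, bad masks contribute at most $e^{-c'C_s}$ to any loss or accumulated gradient. We omit these terms. Statements about samples in those appendices refer to good masks.

**Lemma A.1 (Barrier).** Suppose $\xi_0\le\xi_*$ and $\xi_{s+1}\le\xi_s+\delta_s+\epsilon_s$, where $\epsilon_s\ge0$ and $\sum_s\epsilon_s=O(1)$. Suppose $\delta_s=O(\eta)$ always, and $\delta_s=O(\eta/T)$ whenever $\xi_s>\xi_*$. Then $\xi_t\le\xi_*+O(1)$ for $\eta t\le T$.

*Proof.* Sum the increments from the last time at which $\xi_s\le\xi_*$. ∎

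### A.3 Properties of attention scores

The *nuisance correlations* are all $\Upsilon_{pq}$, together with all $\Phi_{p,k,j}$ with $j\notin\{1,n\}$. An iterate is *regular* if these have absolute value at most $1$ and every query has $x\ge-1$. No condition is placed on $y$ for local queries.

Put $G=A_1$ for a local query and $G=0$ for a global query. Let $r=1-A-G$. This is the attention on the *remaining keys*, namely the masked keys and the visible keys outside areas $1$ and $n$. There are at least $\gamma P$ of them.

At a regular iterate, each remaining key has $s_q\asymp r/P$, and
$$\frac Ar\asymp\frac{e^{z_nx}}{N_p},\qquad \frac Gr\asymp\rho\,e^{z_1y}\quad\text{(the latter for local queries)}.\tag{A.3}$$
Here $N_p=N$ for a local query and $N_p=1/\rho$ for a global one. Define
$$S=\sum_{j\notin\{1,n\}}z_j^2A_j^2,\qquad m=Au^2+G^2(1-G).$$

**Lemma A.2 (Gradient bounds).** At a regular iterate, the following hold.

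1. $S\lesssim r^2/N\lesssim Au^2$.
2. For a local query,
$$-\hat\alpha_1=z_1G\big(z_1^2G(1-G)+z_n^2Au-S\big).\tag{A.4}$$
Moreover, $|\hat\alpha_1|\lesssim m\lesssim C\hat\alpha_n-\hat\alpha_1$, and $\hat\alpha_1\le C\hat\alpha_n/N$.
3. A remaining key has $|\hat\beta_q|\lesssim m/P$, and $|\hat\alpha_j|\lesssim m/N$ for $j\notin\{1,n\}$. A visible key of area $j\in\{1,n\}$ has $|\hat\beta_q|\lesssim m/|\mathcal P_{k,j}|$.

*Proof.* (1) For $j\notin\{1,n\}$ we have $A_j\lesssim r/N$, so $S\lesssim r^2/N$. If $u\ge\frac12$, then $Au^2\gtrsim A\gtrsim r/N$. If $u<\frac12$, then $Au^2\ge r^2/2$.

(2) Identity (A.4) is (3.1) written out. The two-sided bounds follow from it, part (1) and $G\le u$. If $\hat\alpha_1>0$, then $G(1-G)\lesssim S\lesssim(1-G)/N$. Hence $G\lesssim1/N$, and $\hat\alpha_1\lesssim GS\lesssim Au^2/N$.

(3) We have $|\bar J|\lesssim Au+G^2+S$. Since $r\le\min\{u,1-G\}$, this gives $r|\bar J|\lesssim m$. A remaining key also has $r|J(q)|\lesssim r^2/N\lesssim m$. This proves the first bound, and summing over an area proves the second. For the third, use $\hat\beta_q=s_q\hat\alpha_j/(z_jA_j)$ and $s_q/A_j\lesssim1/|\mathcal P_{k,j}|$. ∎

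### A.4 Bounding the accumulated gradients

**Lemma A.3 (Nuisance correlations stay small).** Suppose $\mu\le P^\sigma/C_g$ and the iterates before $t$ are regular. Suppose also that every query has $\bar x^{(t)}+|\bar y^{(t)}|\le B:=P^{2\sigma}$. Then, at time $t$, all nuisance correlations are $o(1)$, and $x=\bar x+o(1)$ for every local query.

*Proof.* By (A.1) and Lemma A.2(2), each query satisfies
$$h\sum_{s<t}\mathbb E[\mathbf 1\{p\in\mathcal M\}\,m^{(s)}\mid k]\lesssim B.$$

Fix $j\ne1$. The $O(C_s)$ queries in $\mathcal P_{k,j}$ each accumulate $O(B)$ on feature $j$. Every other query accumulates $O(B/N)=o(1)$. By Lemma 3.1, the contribution of other queries to $\Phi_{p,k,j}$ is therefore $O(\mu C_sB)$. This is $o(1)$ because $\kappa_c-\kappa_s\ge4\sigma$. The claims about $\Phi$ follow.

By Lemma A.2(3), the entries of $W$ are $O(KB/C_s)$, its absolute row sums are $O(KB)$, and its absolute column sums are $O(KBP/C_g)$. Expanding $HWH$ gives
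$$|\Upsilon_{pq}|\lesssim KB\Big(\frac1{C_s}+\mu+\frac{\mu P}{C_g}+\mu^2P\Big)\lesssim KP^{-2\sigma}=o(1).\qquad∎$$

**Lemma A.4 (Response to a bounded leak).** Let $\log P\le\ell\le P^\sigma$, $\eta t\le e^\ell$ and $R\ge1$. Suppose the iterates before $t$ are regular, and that at those times a given query has $|x-\bar x|\le1$ and $|y-\bar y|\le R$. Then, up to and including time $t$,
$$\bar x+|\bar y|\lesssim\ell+R .$$
If the query is local and $R=1$, then also $\bar y\le o(1)$ and $|\bar y|\lesssim\ell\,\Gamma/P$.

*Proof.* For a local query, Lemma A.2(2) gives $\bar y\le C\bar x/N$. By (A.3),
$$u\le\frac{r+G}{A}\lesssim Ne^{-z_nx}(1+e^{z_1y})\lesssim Ne^{UR-L\bar x/2}.$$
The final bound also holds for a global query, for which $G=0$. Hence $\alpha_n\lesssim e^{-\ell}$ once $\bar x\ge C(\ell+R)$, and Lemma A.1 bounds $\bar x$.

For a local query, $|\hat\alpha_1|\lesssim G\lesssim e^{z_1y}$. This is $O(e^{-\ell})$ once $\bar y\le-R-\ell/L$, so Lemma A.1 also bounds $-\bar y$.

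If $R=1$, then $\bar y\le C\ell/N=o(1)$, so $y\le2$ and $G\lesssim\rho r$. By (A.4) and Lemma A.2(1),
$$|\hat\alpha_1|\lesssim\rho^2r^2+\rho Au^2\lesssim\rho^2N\,\hat\alpha_n .$$
Thus $|\bar y|\lesssim\ell\min\{1,\rho^2N\}=\ell\,\Gamma/P$. ∎

## Appendix B. Proof of Theorem 4.1

**Induction Hypothesis B.1.** The iterate is regular, and every query has $|x-\bar x|\le1$ and $|y-\bar y|\le1$.

This holds at time $0$. Suppose it holds before time $t\le e^\ell/\eta$. By Lemma A.4, every query has $\bar x+|\bar y|\lesssim\ell$ at time $t$. In each cluster, summing over global and local queries gives
$$\sum_p|\bar y_{p,k}|\lesssim C_g\ell+\Gamma\ell\lesssim\Gamma\ell .$$
By (3.2), $|y-\bar y|\le C\mu\Gamma\ell$, which is at most $1$ if the constant in the theorem is small enough. This also controls $x-\bar x$ for global queries. Lemma A.3 controls $x-\bar x$ for local queries, and all nuisance correlations. Since $\bar x\ge0$, the hypothesis holds at time $t$.

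**Convergence.** We now have $G\lesssim r$. By (A.3),
$$A\gtrsim\frac1N,\qquad u\asymp\psi_t:=\Big(1+\frac{e^{z_n\bar x^{(t)}}}{N_p}\Big)^{-1}.$$
For fixed amplitudes, $\psi_t$ is nonincreasing in $t$. The mask is independent of the amplitudes, so (A.1) gives
$$\ell\gtrsim\bar x^{(t)}\gtrsim\frac hN\sum_{s<t}\mathbb E[\psi_s^2\mid k]\ge\frac{ht}N\,\mathbb E[\psi_t^2\mid k].$$
Since $f\asymp u^2$, averaging over $k$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Construction and induction hypothesis

Take $K=1$. The global area $\mathcal P_1$ has $\lceil C_g/2\rceil$ patches. One local area $\mathcal P_2$ has $\lceil bC_s\rceil$ patches, where $b\ge1$ is a constant chosen below. All other areas have between $C_s$ and $2C_s$ patches.

Pick $p_*\in\mathcal P_2$. The only nonzero off-diagonal entries of $H$ join $p_*$ to a set $\mathcal D$ of *donors*.

- **For (a),** let $\mathcal D=\mathcal P\setminus(\mathcal P_1\cup\mathcal P_2)$ and $H_{p_*q}=-\mu$ for $q\in\mathcal D$. With probability $1-1/P$ the image is *ordinary*, meaning that all amplitudes are $1$. Otherwise it is *bright*, meaning that $z_1=2$ and all other amplitudes are $1$.
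- **For (b),** let $\mathcal D=\mathcal P_1$ and $H_{p_*q}=\mu$ for $q\in\mathcal D$. All images are ordinary.

Take $\sigma_0=\min\{\sigma/2,1-\kappa_c\}$ if $\kappa_c<1$, and $\sigma_0=\sigma/2$ otherwise. Then $\mu\le P^{\sigma/2}/C_g$, and $\|H-I\|_{\rm op}=\mu\sqrt{|\mathcal D|}=o(1)$.

Put $\ell=c_0\Lambda$, where the small constant $c_0$ is chosen last. No implicit constant depends on $c_0$. The lower bound on $\Lambda$ ensures $\ell\ge\log P$. All times below satisfy $\eta t\le e^\ell$.

**Induction Hypothesis C.1.** The iterate is regular. Every query has $|x-\bar x|\le1$. Every query other than $p_*$ has $|y-\bar y|\le1$, and $p_*$ has $|y-\bar y|\le R:=P^{3\sigma/2}$.

Suppose this holds before time $t$. By Lemma A.4, the quantity $\bar x+|\bar y|$ is $O(R)$ for $p_*$ and $O(\ell)$ for the other queries. The leak into any other query is $O(\mu R)=o(1)$. In both constructions, Lemma A.4 bounds the leak into $p_*$ by $O(\Lambda\ell)=o(R)$. Lemma A.3 now closes the induction.

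In particular, the nuisance correlations are $o(1)$, every query has $x=\bar x+o(1)$, and every query other than $p_*$ has $y=\bar y+o(1)$.

From now on, $\theta$ denotes the leak into $p_*$. In (b) it is nondecreasing. In (a), Lemma A.2(2) bounds the sum of all its downward steps by $O(\mu P\ell/N)=o(1)$. Also, $p_*$ has $|\alpha_1|\lesssim e^{-\ell}$ whenever $y\le-\ell$. By Lemma A.1, in both constructions,
$$y_{p_*}\ge-2\ell\quad\text{at all times.}\tag{C.1}$$

### C.2 Proof of part (b)

Permuting $\mathcal P_1$ preserves the dynamics, so all global queries share one value $\bar x_g$ of $\bar x$. Hence $\theta=\mu|\mathcal P_1|\bar x_g$.

While $\rho e^{\bar x_g}<1$, their gradient is $\Omega(\rho e^{\bar x_g})$, so $e^{-\bar x_g}$ falls by $\Omega(\eta\rho)$ per step. The first time $t_1$ with $\rho e^{\bar x_g}\ge1$ therefore satisfies $\eta t_1\lesssim1/\rho$.

Let $t_2=t_1+\lceil1/\eta\rceil$. On $[t_1,t_2]$ we have $\rho e^{\bar x_g}\asymp1$, so their gradient has constant order. Thus $\theta$ increases by at least $c_1\Lambda$ on this interval, for a constant $c_1>0$.

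Now consider $p_*$. Its $\bar y$ changes by $O(1)$ on $[t_1,t_2]$. Since $\alpha_n\lesssim e^{\bar x}/N$ and $\eta t_2=o(N)$, we have $\bar x\le1$ up to time $t_2$. By (C.1), for small $c_0$,
$$y-\bar x\ge c_1\Lambda-2\ell-O(1)\ge4\ell\qquad\text{at time }t_2.$$

Whenever $y-\bar x\ge3\ell$, equation (A.3) gives $1-G\lesssim\rho^{-1}e^{\bar x-y}\le e^{-2\ell}$. By (A.2), the query's own gradients are then $O(e^{-2\ell})$. Over the whole horizon they move $y-\bar x$ by $o(1)$, so $y-\bar x\ge3\ell$ persists.

Thus $A=o(1)$ both before and after $t_2$, and $\mathcal L_{p_*}\gtrsim1$ throughout. ∎

### C.3 Proof of part (a)

Since $\kappa_c<1$, all but $o(P)$ keys are remaining keys. For a local query on an ordinary image, (A.3) therefore sharpens to
$$\frac Ar=(1+o(1))\frac{|\mathcal U\cap\mathcal P_n|}{P}e^{\bar x},\qquad \frac Gr=(1+o(1))\frac{|\mathcal U\cap\mathcal P_1|}{P}e^{y}.\tag{C.2}$$
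Bright images contribute $O(1/P)$ to each expected gradient. Let $t_2=\lfloor N/(20\eta)\rfloor$.

**Stage 1: the donors produce a slow, steady leak.** Consider a donor. On ordinary images $\hat\alpha_n\le2A$, so (C.2) gives $\alpha_n\le5e^{\bar x}/N$. Hence $\bar x\le1$ up to time $t_2$.

Put $g=\rho e^{\bar y}$, so that $g\lesssim\rho=o(1)$. On ordinary images, $r\asymp1$, $A\asymp1/N$ and $G\asymp g$. By (A.4),
$$-\alpha_1=\Theta(g^2)\pm O(g/N+1/P).$$

Let $g_0=\min\{\rho,N^{-1/2}\}$, and note that $g_0\gg1/N$ and $g_0^2\gg1/P$. Whenever $g\le g_0$, we have $|\alpha_1|\lesssim1/N$. Lemma A.1, applied to $-\log g$ with $T=N$, gives $g\gtrsim g_0$ up to time $t_2$. It follows that $g_0^2\lesssim-\alpha_1\lesssim\rho^2$.

Summing over the donors and using $Pg_0^2=\Gamma/N$, we obtain for $t<t_2$
$$\frac{\eta\Lambda}N\lesssim\theta^{(t+1)}-\theta^{(t)}\lesssim\eta\Lambda\max\{\rho^2,1/N\}=o(\eta).\tag{C.3}$$

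**Stage 2: $p_*$ learns its own feature early.** All quantities now refer to $p_*$. Put $a=be^{\bar x}/N$ and $g=\rho e^y$. Let $t_1$ be the first time at which $a\ge1$, and consider times before $\min\{t_1,t_2\}$.

If $g\in[1,2]$, then (C.2) bounds $G$ and $1-G$ below by a constant on ordinary images. By (A.4), $\alpha_1\le-c$, which outweighs the leak (C.3). A single step changes $y$ by less than $\log2$. Hence $g\le2$ throughout.

By (C.2), we then have $r\ge1/5$ on ordinary images. Consequently $\alpha_n\ge c_\gamma a$, where $c_\gamma\in(0,1)$ depends only on $\gamma$. So $e^{-\bar x}$ falls by at least $c_\gamma b\eta/(2N)$ per step. Choosing $b=100/c_\gamma$ gives $t_1\le t_2/2$. By (C.3),
$$\theta^{(t_2)}-\theta^{(t_1)}\ge c_1\Lambda\tag{C.4}$$
for a constant $c_1>0$.

**Stage 3: bright images are trapped.** Let $\zeta(t)$ be the total absolute contribution of bright images to $\bar x$ and $\bar y$ before time $t$. We have $\zeta(t_2)\lesssim N/P=o(1)$. Consider any $t\ge t_2$ with $\zeta(t)\le1$. We bound $\bar x+y$ from below and $\bar x-y$ from above.

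On ordinary images, (A.1) and (A.4) give
$$\hat\alpha_n+\hat\alpha_1=Aur-rG^2+S(A+G)\ge-rG^2\ge-\frac rA\,\hat\alpha_n .$$
For $s\ge t_1$, we have $r/A\lesssim\exp(\bar x^{(t_1)}-\bar x^{(s)})$. After $t_1$, ordinary images therefore decrease $\bar x+\bar y$ by at most
$$C\sum_{s\ge t_1}\big(\bar x^{(s+1)}-\bar x^{(s)}\big)\exp\big(\bar x^{(t_1)}-\bar x^{(s)}\big)=O(1).$$
Combining this with (C.1), (C.4) and the bound on the downward steps of $\theta$ gives, at time $t$,
$$\bar x+y\ge c_1\Lambda-2\ell-O(1).\tag{C.5}$$

Next, whenever $\bar x-y\ge4\ell$, (C.1) gives $\bar x\ge2\ell$. On ordinary images we then have
$$u\lesssim N(e^{-\bar x}+e^{y-\bar x})\lesssim e^{-\ell},$$
so by (A.2) their gradients are $O(e^{-\ell})$. Apply Lemma A.1, placing the bright contributions and the downward steps of $\theta$ in $\epsilon_s$. It yields
$$\bar x-y\le4\ell+O(1).\tag{C.6}$$

For $c_0\le c_1/22$, (C.5) and (C.6) imply
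$$2y-\bar x=\tfrac12(\bar x+y)-\tfrac32(\bar x-y)\ge\tfrac12c_1\Lambda-7\ell-O(1)\ge3\ell .$$
On a bright image, it follows that $1-G\lesssim\rho^{-1}e^{\bar x-2y}\le e^{-2\ell}$. By (A.2), $\zeta$ grows by $O(\eta e^{-2\ell})$ in this step.

By induction, $\zeta=o(1)$ over the whole horizon, so the last bound on $1-G$ holds at every $t\ge t_2$. Thus $f\gtrsim1$ on bright images, and $\mathcal L_{p_*}\gtrsim1/P$.

**The loss before $t_2$.** Let $w=Ne^{-\bar x}(1+\rho e^y)$. On ordinary images $u/A\asymp w$, so $u\asymp\min\{1,w\}$. Their gradients are $O(m)=O(u^2)$ by Lemma A.2, and $\theta$ is increasing on $[0,t_2]$ by (C.3).

Consequently, $\log w$ decreases by $O(\eta)$ per step, and by $O(\eta/N)$ per step whenever $w\le N^{-1/2}$. Initially $w\ge N$. Lemma A.1 gives $w\gtrsim N^{-1/2}$ up to time $t_2$. Hence $\mathcal L_{p_*}\gtrsim1/N\ge1/P$ on this interval too. ∎

## Appendix D. Proof of Theorem 4.4

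This proof has an infinite horizon and covers all masks. From Appendix A it uses only (A.1) and (A.2). Implicit constants do not depend on $\lambda\ge1$.

Take $\delta_0=\frac14\min\{\gamma,1-\gamma,\lambda^{-2}\}$. Then $H$ is positive definite. Moreover, every mask leaves $\Omega(P)$ visible keys and $\Omega(P)$ masked keys in $\mathcal G$.

### D.1 Symmetry and margins

Permuting $\mathcal G$ preserves the dynamics. Hence all queries in $\mathcal G$ share one value $a_k\ge0$ of $\bar x$ in cluster $k$. For each $p$, both $W_{pq}$ and $\Upsilon_{pq}$ are constant over $q\in\mathcal G\setminus\{p\}$.

For a masked query, the visible keys of $\mathcal G$ therefore have a common logit. Let $\omega$ be this logit minus the largest logit of any other key. Every other key has $s_q\lesssim e^{-\omega}A_1/P$. By (A.1), (A.2) and symmetry,
$$\frac{1-A_1}{A_1}\lesssim e^{-\omega},\qquad |\hat\beta_q|\lesssim\frac{e^{-\omega}}P\quad\text{for all }q.\tag{D.1}$$
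Let $\omega^{(s)}_{p,k}$ be the infimum of $\omega$ over the samples of cluster $k$ at time $s$.

**Induction Hypothesis D.1.** At time $t$, for every cluster $k$:

- **(i)** For $p\in\mathcal G$ and $s<t$, we have $\bar J\ge0$ on every sample, and
$$c_2e^{-2Ua_k^{(s)}}\le\alpha^{(s)}_{p,k,1}\le C_2e^{-La_k^{(s)}}.$$
- **(ii)** For $p\in\mathcal V$, we have $h\sum_{s<t}\exp(-\omega^{(s)}_{p,k})\le1$.

The constants $c_2,C_2$ are fixed in Section D.3. The hypothesis is trivial at $t=0$. Assume it at time $t$.

### D.2 Bounding the attention correlations

Put $\tau=\log(1+ht)$. By (i), $e^{2Ua_k}$ grows by $\Omega(h)$ per step and $e^{La_k}$ grows by $O(h)$ per step. Thus $a_k\asymp\tau$ for every $k$.

For $p\in\mathcal G$, the condition $\bar J\ge0$ makes $\hat\beta_q\le0$ on all keys except the visible global ones. It follows that $\hat\alpha_j\le0$ for $j\ne1$, and that $\sum_q|\hat\beta_q|=2\hat\alpha_1/z_1$. Therefore
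$$W_{pq}\le0\ \ (q\in\mathcal V\cup\{p\}),\qquad \sum_q|W_{pq}|\lesssim K\tau,\qquad |W_{pq}|\lesssim\frac{K\tau}P\ \ (q\in\mathcal G\setminus\{p\}),$$
where the last bound uses symmetry.

For $p\in\mathcal V$, (ii) and (D.1) give $|W_{pq}|\lesssim K/P$ and $|\bar y_{p,k}|\lesssim1$. They also bound the accumulated gradient on each local feature by $O(1/N)$.

Write $H=I+Z$. The matrix $Z$ is nonnegative, with entries $O(\lambda/P)$ and row sums at most $\lambda$. In the expansion
$$\Upsilon=W+ZW+WZ+ZWZ,$$
the last two terms have entries $O(\lambda^2K(1+\tau)/P)$. The entries of the first two terms are bounded above by the same quantity. For $q\in\mathcal G\setminus\{p\}$ they are also bounded by it in absolute value, because the only possibly large entry in column $q$ is $W_{qq}$, and it is multiplied by $Z_{pq}=O(\lambda/P)$.

Since $K/P\to0$ and $a_k\asymp\tau$, for large $P$ we obtain
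$$\Upsilon_{pq}\le\tfrac L8(1+a_k)\ \ \text{for all }p,q,\qquad |\Upsilon_{pq}|\le\tfrac L8(1+a_k)\ \ \text{for }q\in\mathcal G\setminus\{p\}.$$

Lemma 3.1 also gives $\Phi_{p,k,j}\le O(\lambda/N)\le1$ for $j\ne1$. Using $\lambda\delta_0\le1$, it gives
$$\Phi_{p,k,1}=a_k+O(1)\ \ (p\in\mathcal G),\qquad \Phi_{p,k,1}=\lambda a_k+O(1)\ \ (p\in\mathcal V).$$

Combining these bounds,
$$\omega^{(t)}_{p,k}\ge\tfrac12La_k-O(1)\ \ (p\in\mathcal G),\qquad \omega^{(t)}_{p,k}\ge\tfrac12\lambda La_k-O(1)\ \ (p\in\mathcal V).\tag{D.2}$$
The $O(1)$ terms do not depend on $\lambda$, $c_2$ or $C_2$.

### D.3 Closing the induction

Let $p\in\mathcal G$. By (D.1) and (D.2), $u/A\lesssim e^{-La_k/2}$, so $A\gtrsim1$. There are $\Omega(P)$ masked keys in $\mathcal G\setminus\{p\}$, and their logits are below the visible ones by at most $Ua_k+O(1)$. Hence $u/A\gtrsim e^{-Ua_k}$.

Now (A.1) gives $\hat\alpha_1\asymp(u/A)^2$. This proves the gradient bounds in (i) at time $t$, and it fixes $c_2$ and $C_2$. For $j\ne1$ we also have $A_j\lesssim e^{-\omega}/N=o(1)$, so
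$$\bar J\ge u\Big(L^2A-U^2\max_{j\ne1}A_j\Big)\ge0 .$$

Let $p\in\mathcal V$. Applying (D.2) and $a_k\asymp\tau$ at each time $s\le t$ gives
$$h\sum_{s\le t}\exp(-\omega^{(s)}_{p,k})\le Ch\sum_{s\ge0}(1+hs)^{-c\lambda}\le C\Big(h+\frac1{c\lambda-1}\Big)\le1,$$
provided $\lambda$ is a large enough constant and $\eta_0$ is small enough. This proves (ii) at time $t+1$, so the hypothesis holds for all $t$.

Finally, (D.1), (D.2) and $a_k\asymp\log(1+ht)$ give $1-A_1\lesssim(1+ht)^{-c}$ for every masked query on every sample. For $p\in\mathcal V$, it follows that $f\to\frac12(z_n^2+z_1^2)$ uniformly, which gives the stated limit of the loss. ∎
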